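\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Interference Channels with Half-Duplex Source Cooperation under Phase Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In-band half-duplex source cooperation is studied for the two-user Gaussian interference channel with phase fading. All nodes know the magnitudes of the gains. The phases are uniform, independent across links and time, and known only to the receiving nodes. The product of the direct magnitudes is assumed to differ from the product of the cross magnitudes.

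We determine the sum generalized degrees of freedom (GDoF) of the symmetric channel, and the GDoF of the secondary user of the cognitive channel, for all link strengths. When the direct links are jointly at least as strong as the cross links, we determine the whole GDoF region. With direct and cross links of exponent one and cooperation links of exponent $\beta\ge1$, the sum GDoF is $(5\beta-1)/(4\beta)$, against $2\beta/(\beta+1)$ with known phases and $1$ without cooperation. The converse covers all codes and adaptive schedules. It rests on a multi-letter entropy inequality that we derive from the Kakeya theorem of Wang and Zahl.
\end{abstract}

\section{Introduction}

Two wireless sources that interfere at their destinations can usually also hear each other. By exchanging parts of their messages they can act as one antenna array. The resulting gain has been characterized within a constant for full-duplex sources \cite{PV}, for conferencing sources \cite{WT}, and, by Wu, Prabhakaran, Viswanath and Wang \cite{WPVW}, for half-duplex sources in symmetric and cognitive settings; see also \cite{CTKS}. These works assume that the sources know the complex gains. Their schemes use this knowledge to cancel interference, which requires two separate radios to track carrier phases at a distant receiver.

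In this paper we ask how much of the gain remains without phase knowledge. We keep the two restrictions of \cite{WPVW} and add a third.
\begin{itemize}
\item \emph{In-band cooperation.} The sources reach each other only through the signals that also reach the destinations.
\item \emph{Half-duplex operation.} A source is silent while it listens.
\item \emph{Phase fading.} The sources know the magnitudes of their links to the destinations, but not the phases, which are drawn independently in every slot.
\end{itemize}

Phase fading is a standard model for unsynchronized cooperation \cite{KGG,HM}. Its effect on dirty paper coding was studied in \cite{GS,RS}. Much more is known under finite precision channel knowledge, where each gain has a bounded density in the plane. There, even full cooperation gives one degree of freedom when all links have the same exponent \cite{DJ}, and the sum GDoF with limited out-of-band message sharing was found in \cite{WYHJ}. A gain that is uniform on a circle has no such density, so those converses do not apply here.

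We give one achievable GDoF region, described by a linear program, and prove matching converses in three scenarios. In all of them we exclude channels whose direct and cross magnitudes have equal products.
\begin{itemize}
\item If the direct exponents add up to at least the sum of the cross exponents, the region is the whole GDoF region, for arbitrary cooperation links.
\item For symmetric channels, it gives the sum GDoF at all interference and cooperation strengths.
\item For cognitive channels, it gives the best GDoF of the secondary user when the primary keeps the GDoF of its own link, at all link strengths.
\end{itemize}
The last two are the scenarios of \cite{WPVW}. Our results are exact in GDoF; we do not obtain a constant gap. We also leave open the whole region when the cross links are jointly stronger.

The coding scheme has the four message types used in \cite{PV,WT,YT}. In place of zero-forcing, one source sends a symbol and the other sends its complex conjugate, scaled so that the two reach the unintended destination with equal magnitude. Their sum then lies on a real line for all phases. This is a form of asymmetric complex signaling \cite{CJW}. That interference confined to a rotating line costs only one real dimension was used in \cite{RS}.

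The main difficulty is the converse. Listening costs time, so we must find the exact rate at which overheard bits can be traded for interference. Conjugation removes half a bit of interference per shared bit, and we must show that no code does better. The tool is geometric. As the relative phase varies, the output produced by a pair of input symbols traces, after a change of coordinates, a line in $\mathbb R^3$. Small interference means that these lines overlap heavily. By the theorem of Wang and Zahl \cite{WZ}, they must then cluster in convex sets, and flat convex sets correspond to conjugate signaling. We turn this into entropy inequalities valid at every block length.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:results} the results. Section~\ref{sec:ach} gives the scheme and Section~\ref{sec:conv} the general converse. Sections~\ref{sec:sym} and~\ref{sec:cog} treat the symmetric and cognitive cases. The entropy inequalities are proved in the appendices.

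\section{Problem Statement}\label{sec:problem}

\subsection{The Channel}
Sources 1 and 2 have independent uniform messages $W_1$ and $W_2$ for destinations 3 and 4. In slot $t=1,\dots,N$, each source uses its message and its past observations to decide whether to transmit or listen, and what to send. A listening source has $X_{it}=0$, and each source has average power at most one. The outputs are
\begin{align*}
Y_{3t}&=h_{13,t}X_{1t}+h_{23,t}X_{2t}+Z_{3t},&
Y_{2t}&=h_{12,t}X_{1t}+Z_{2t}\ \text{ if source 2 listens},\\
Y_{4t}&=h_{14,t}X_{1t}+h_{24,t}X_{2t}+Z_{4t},&
Y_{1t}&=h_{21,t}X_{2t}+Z_{1t}\ \text{ if source 1 listens},
\end{align*}
with independent $\mathcal{CN}(0,1)$ noises. In mode A both sources transmit, in mode B only source 2 listens, and in mode C only source 1 listens. A slot in which both listen is counted as mode A with zero inputs.

The gains are $h_{ij,t}=|h_{ij}|e^{\ii\theta_{ij,t}}$, with all phases independent and uniform. Every node knows all the magnitudes, and only the phases of its incoming links. We take
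\[
|h_{ij}|^2=\kappa_{ij}P^{n_{ij}},\qquad \kappa_{ij}>0,\quad n_{ij}\ge0,
\]
and let $P\to\infty$. Throughout, we assume that
\begin{equation}\label{eq:nondeg}
n_{13}+n_{24}\ne n_{14}+n_{23}\quad\text{or}\quad \kappa_{13}\kappa_{24}\ne\kappa_{14}\kappa_{23}.
\end{equation}
The capacity region is defined with vanishing average error probability. The \emph{GDoF region} $\cD$ is the set of limit points of $(R_1,R_2)/\log P$, with $(R_1,R_2)$ in the capacity region. Logarithms have base two, and $\wedge,\vee$ denote minimum and maximum. The \emph{mirror image} of a statement exchanges the indices $1\leftrightarrow2$ and $3\leftrightarrow4$.

\subsection{The Symmetric Case}
Here $n_{13}=n_{24}=1$, $n_{14}=n_{23}=\alpha>0$ and $n_{12}=n_{21}=\beta$. We seek $d_{\sf sum}=\max_{\cD}(d_1+d_2)$.

\subsection{The Cognitive Case}
Here the exponents are arbitrary and source 1, the primary, never listens. We seek
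\[
d_{\sf cog}=\max\{d_2:(n_{13},d_2)\in\cD\}.
\]
Thus the primary may back off from its link capacity by $o(\log P)$.

\section{Results}\label{sec:results}

\subsection{The GDoF Region}
A \emph{schedule} is a probability law for a triple $(\text{mode},\ell_1,\ell_2)$ with
\[
0\le\ell_1\le n_{14}\wedge n_{24},\qquad 0\le\ell_2\le n_{13}\wedge n_{23},
\]
and $\ell_1=\ell_2=0$ outside mode A. The number $\ell_i$ is the power exponent with which the conjugate signal of user $i$ reaches the other destination. Let $\tau,f_1,f_2$ be the probabilities of modes A, B, C.

User $i$ has a private rate $a_i$, a public rate $c_i$, a cooperative private rate $v_i$ and a cooperative public rate $o_i$. The following table lists the levels at which these messages reach destination 3. Negative entries are read as zero.
\[
\begin{array}{c|ccc}
&\text{mode A}&\text{mode B}&\text{mode C}\\ \hline
a_1&n_{13}-n_{14}&n_{13}-(n_{14}\vee n_{12})&0\\
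c_1&n_{13}&n_{13}-n_{12}&0\\
v_1&\ell_1+\max(n_{13}-n_{14},\,n_{23}-n_{24})&n_{13}-n_{14}&n_{23}-n_{24}\\
c_2&n_{23}&0&n_{23}-n_{21}\\
o_1+o_2&n_{13}\vee n_{23}&n_{13}&n_{23}
\end{array}
\]
For a set $\cS$ of rows, let $\lambda_\cS$ be the largest of their levels, a function of the mode and $\ell_1$. Put
\[
\varphi(\lambda,\ell)=\lambda-\tfrac12(\lambda\wedge\ell).
\]

\begin{definition}
$\cD^*$ is the set of pairs $d_i=a_i+c_i+v_i+o_i$, $i=1,2$, with nonnegative rates that, for some schedule, satisfy
\begin{gather}
\sum_{x\in\cS}x\le\E\,\varphi(\lambda_\cS,\ell_2)\quad\text{for every set $\cS$ of rows containing $a_1$},\label{eq:dest}\\
v_1\le f_1(n_{12}-n_{14})^+,\qquad v_1+o_1\le f_1n_{12},\label{eq:src}
\end{gather}
and the mirror images of these constraints. In the cognitive case we require $f_2=0$.
\end{definition}

The functions averaged in \eqref{eq:dest} are affine on the cells of a fixed polygonal subdivision of the range of $(\ell_1,\ell_2)$. Schedules supported on its vertices therefore suffice, and $\cD^*$ is a polygon given by a finite linear program.

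\begin{thm}\label{thm:region}
Under \eqref{eq:nondeg}, $\cD^*\subseteq\cD$. If also $n_{13}+n_{24}\ge n_{14}+n_{23}$, then $\cD=\cD^*$.
\end{thm}

\subsection{The Symmetric Case}
Let $m=1\wedge\alpha$, $M=1\vee\alpha$, $D=M-m$, $D_0=(1-\alpha)^+$, $\rho=1\wedge(D/m)$ and $\rho_0=1\wedge(D_0/m)$.

\begin{thm}\label{thm:sym}
Under \eqref{eq:nondeg}, for $\beta\ge1$,
\[
d_{\sf sum}=\max\ \min(u_1,u_2,u_3,u_4),
\]
where the maximum is over $0\le f\le\frac12$ and $0\le p\le\tau m/2$, with $\tau=1-2f$, and
\begin{align*}
u_1&=\tau(M+D)+2fM+\tfrac12(1-\rho)p,\\
u_2&=\tau(M+D_0)+f\big(1+(\alpha\vee\beta)\big)-\tfrac12(1+\rho_0)p,\\
u_3&=2\tau(m\vee D_0)+2f\beta-p,\\
u_4&=\tfrac23\big[\tau\big(M+D_0+(m\vee D)\big)+f(2M+\beta)-(1-\rho+\tfrac12\rho_0)p\big].
\end{align*}
For $\beta\le1$, $d_{\sf sum}=\min\{M+D_0,\,2(m\vee D_0)\}$, the value without cooperation \cite{ETW}.
\end{thm}

Each source listens for a fraction $f$ of the time, and $p$ is the amount of conjugate signaling. If $\alpha\le\frac12$ or $\alpha\ge2$, then $\rho=1$ and $p=0$ is optimal. The bound $u_4$ resembles the bound of slope $1/3$ in \cite{WYHJ}.

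For $\alpha=1$ we have $u_1=1+p/2$ and $u_2=1+f(\beta-1)-p/2$. Their minimum is at most $1+\min\{\tau/4,f(\beta-1)/2\}$, which is largest at $f=1/(2\beta)$. With this $f$ and $p=\tau/2$, we get $u_1=u_2=1+\tau/4$, $u_3=1+3\tau/2$ and $u_4=1+\tau/3$. Hence
\[
d_{\sf sum}=\frac{5\beta-1}{4\beta}\qquad(\alpha=1,\ \beta\ge1).
\]
With known phases, the result of \cite{WPVW} gives $2\beta/(\beta+1)$.

\subsection{The Cognitive Case}
\begin{thm}\label{thm:cog}
In the cognitive case, under \eqref{eq:nondeg}, $\cD$ and $\cD^*$ agree on $\{d_1\le n_{13}\}$. In particular, $d_{\sf cog}=\max\{d_2:(n_{13},d_2)\in\cD^*\}$.
\end{thm}

For example, let $n_{13}=n_{14}=n_{24}=1$, $n_{23}=0$ and $n_{12}=\beta\ge1$. With $d_1=1$ and $p=\E\ell_1$, the constraints give
\[
d_2\le\min\{\tau-p/2,\ p/2,\ f_1(\beta-1)-p/2\}\le\frac{\beta-1}{2\beta}.
\]
Equality is attained with $\ell_1=1$ in mode A, $o_1=f_1=1/\beta$, $v_1=\tau$ and $a_2=\tau/2$. So $d_{\sf cog}$ is exactly half of its value with known phases \cite{WPVW}.

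\section{Achievability}\label{sec:ach}

We show that $\cD^*\subseteq\cD$. Fix a schedule with finite support, and divide the slots of each block among its values in the prescribed proportions.

\noindent\emph{Codebook construction and encoding:} All codebooks are Gaussian, independent, and drawn afresh in each block. User 1 uses the following codewords, and user 2 their mirror images.
\begin{enumerate}
\item Source 1 sends the private message with power $P^{-n_{14}}$ in mode A and $P^{-(n_{14}\vee n_{12})}$ in mode B.
\item Source 1 sends the public message with power $1$ in mode A and $P^{-n_{12}}$ in mode B.
\item In mode B, source 1 sends the new cooperative public message with power $1$, and the new cooperative private message with power $P^{-n_{14}}$.
\item One codeword, common to both users, carries both cooperative public messages of the previous block. It has an independent entry of power $1$ at each transmitting source.
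\item One codeword carries user 1's cooperative private message of the previous block. It has independent entries of power $P^{-n_{14}}$ at source 1 and $P^{-n_{24}}$ at source 2, whenever they transmit. In mode A it also contains
\[
P^{\ell_1/2}\big(\xi/|h_{14}|,\ \bar\xi/|h_{24}|\big),\qquad \xi\sim\mathcal{CN}(0,1).
\]
\end{enumerate}
The codewords are added and scaled by one constant to meet the power constraints. The last block has no new messages.

At destination 4 the conjugate pair is proportional to
\[
P^{\ell_1/2}\big(e^{\ii\theta_{14}}\xi+e^{\ii\theta_{24}}\bar\xi\big)
=2P^{\ell_1/2}e^{\ii(\theta_{14}+\theta_{24})/2}\,\mathrm{Re}\big(e^{\ii(\theta_{14}-\theta_{24})/2}\xi\big),
\]
which lies on a real line known to that destination. At destination 3 it is a real-linear image of $\xi$ with singular values
\[
P^{\ell_1/2}\left|\frac{|h_{13}|}{|h_{14}|}\pm\frac{|h_{23}|}{|h_{24}|}\right|.
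\]
By \eqref{eq:nondeg}, both have the order of the larger term.

\noindent\emph{Decoding:} In mode B, source 2 subtracts all codewords of types 4 and 5. Types 1 and 2 arrive at noise level. It decodes the two codewords of type 3 as in a multiple access channel, which requires \eqref{eq:src}.

Destination 3 decodes backward. In each block it already knows the new cooperative messages other than user 2's cooperative private one, and subtracts their codewords of type 3. It then jointly decodes the five messages in the table. Everything else is Gaussian noise, of bounded power except along one real line, where the power has order $P^{\ell_2}$. For a set $\cS$ of rows, the covariance of their sum plus the receiver noise has both real eigenvalues of order $P^{\lambda_\cS}$. The mutual information of $\cS$ in one slot, given the other rows, is therefore
\[
\tfrac12\big[\lambda_\cS+(\lambda_\cS\vee\ell_2)-\ell_2\big]\log P+O(1)=\varphi(\lambda_\cS,\ell_2)\log P+O(1),
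\]
uniformly in the phases. An error in $c_2$ alone is harmless. Adding $a_1$ to any other nonempty set leaves $\lambda_\cS$ unchanged, so \eqref{eq:dest} covers all relevant error events. Omitting messages of rate zero and using many blocks, we achieve $(1-\epsilon)(d_1,d_2)\log P$ for every $\epsilon>0$ and all large $P$.

\section{Converse}\label{sec:conv}

We extract a schedule and eight rates from an arbitrary sequence of codes. The levels $\ell_i$ come from the finest resolution at which a destination that knows its own message can locate the two inputs separately.

\subsection{The Entropy Inequalities}
For $x\in\CC^2$, let $\pi_\theta x=x_1+e^{\ii\theta}x_2$. For $z$ in $\CC$ or $\CC^2$, let $[z]_k$ be the dyadic cube of side $2^k$ containing $z$.

Let $\Theta=(\Theta_1,\dots,\Theta_N)$ be i.i.d.\ uniform phases, independent of a random element $T$. Let $U$ and $\bX=(\bX_1,\dots,\bX_N)\in(\CC^2)^N$ be functions of $T$. Write $\bX^{(2)}$ for the sequence of second coordinates, and put $Y_t=[\pi_{\Theta_t}\bX_t]_0$. A \emph{profile} is a measurable function $\ell$ of $(T,\Theta)$ with values in $\{0,\dots,J\}^N$. We write
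\[
|\ell|=\E\sum_t\ell_t,\qquad \bX^\ell=\big(\ell,([\bX_t]_{\ell_t})_t\big),\qquad Y^\ell=\big(\ell,([Y_t]_{\ell_t})_t\big).
\]

\begin{thm}\label{thm:profile}
There is an absolute constant $C$ with the following property. Let $0<\eta<1$ and $J\ge J_0(\eta)$. For every $N$ and every profile $\ell^0$ with $H(\bX^{\ell^0}|Y,U,\Theta)<\infty$, there is a profile $\ell\le\ell^0$ such that $G=\bX^\ell$ satisfies
\begin{align}
H(G|Y,U,\Theta)&\le H(\bX^{\ell^0}|Y,U,\Theta)+C\eta NJ,\label{eq:P1}\\
H(Y|Y^\lambda,G,U,\Theta)&\ge|\lambda\wedge\ell|-C\eta NJ\quad\text{for every profile }\lambda,\label{eq:P2}\\
2H(Y|G,U,\Theta)-H(Y|\bX^{(2)},G,U,\Theta)&\ge2|\ell|-C\eta NJ.\label{eq:P3}
\end{align}
\end{thm}

The proof is in Appendix~\ref{app:profile}. Given $G$, the output lies in a box with room for about $2|\ell|$ bits. By \eqref{eq:P2} it fills at least half of every smaller box. By \eqref{eq:P3}, the room that it leaves empty is at most the information it carries about the second input. This is the inequality that prices cooperation.

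\subsection{A Deterministic Description of a Code}
Fix $(d_1,d_2)\in\cD$, and a sequence of codes with $P\to\infty$, $R_i/\log P\to d_i$ and error probability tending to zero.

We first digitize what the sources hear, by the coupling of \cite{Wilson}. A centered real Gaussian is the product of a uniform variable on $[-\frac12,\frac12]$ and an independent scale $A$, which is a multiple of a $\chi_3$ variable. If $B$ is another such uniform variable, then $A\,(\mathrm{round}(x/A+B)-B)$ has the law of $x$ plus that Gaussian. We generate each real coordinate of the derotated $Y_{1t}$ and $Y_{2t}$ in this way, which leaves the performance of the code unchanged. Let $\Omega$ collect all the pairs $(A,B)$ and the phases of the cooperation links. Let $V_1$ be the sequence of integers so obtained at source 2, and $V_2$ that at source 1. Given $\Omega$, all inputs are functions of $(W_1,W_2)$, and the input of source 2 is a function of $(W_2,V_1)$. Each integer and the corresponding $\lfloor x\rfloor$ fix each other up to $O(A+1/A)$ possibilities, and $\E|\log A|<\infty$.

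Next, put $\Theta_t=\theta_{24,t}-\theta_{14,t}$ and $\Theta'_t=\theta_{13,t}-\theta_{23,t}$. From now on,
\[
Y_{4t}=\big[\,|h_{14}|X_{1t}+e^{\ii\Theta_t}|h_{24}|X_{2t}\big]_0,
\]
and $Y_{3t}$ is its mirror image. The true derotated output is a corner of this square, plus a bounded signal, plus noise. So it carries only $O(N)$ further bits about the messages, as in \cite{BT}.

Define
\[
\cH(\cdot\,|\,\cdot)=\lim\frac{H(\cdot\,|\,\cdot\,,\Omega,\Theta,\Theta')}{N\log P},
\]
along a subsequence on which the finitely many limits below exist. We say that $F$ \emph{determines} $F'$ if $\cH(F'|F)=0$, and that $F'$ is \emph{negligible} if $\cH(F')=0$. By Fano's inequality, $Y_3$ determines $W_1$ and $Y_4$ determines $W_2$.

We identify a level $\lambda$ with the profile value $\lceil\frac\lambda2\log P\rceil$, and let $J$ correspond to the level $1+\max n_{ij}$. Profiles and listening patterns are negligible. The \emph{top $x$ levels} of $X_{it}$ are $[P^{x/2}X_{it}]_0$. By the power constraint they are negligible for $x\le0$, and each further level adds at most $\log P$ bits per slot.

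Apply Theorem~\ref{thm:profile} with
\[
T=(W_1,W_2,\Omega,\Theta'),\quad U=(W_2,\Omega,\Theta'),\quad \bX_t=(|h_{14}|X_{1t},|h_{24}|X_{2t}),
\]
letting $\eta\to0$ slowly. Take $\ell^0$ at level $n_{14}\wedge n_{24}$ in mode A and $0$ otherwise. In each slot, one coordinate of $\bX_t$ is zero or has power of the order of this level, so $Y_4$ determines $\bX^{\ell^0}$. We obtain a profile $\tilde\ell_1$, and a variable $G_1$ that is determined by $(Y_4,W_2)$. The mirror image gives $\tilde\ell_2$ and $G_2$. Along a further subsequence, the law of $(\text{mode},\tilde\ell_1,\tilde\ell_2)$ in a uniformly random slot converges to a schedule. Below, $\E$ refers to this schedule.

\begin{lem}\label{lem:det}
Use $\tilde\ell_1$ in the table. The output $Y_3$, quantized at the levels of row $c_1$, $a_1$, $v_1$ or $c_2$, is determined by $(W_2,V_1)$, $(W_2,V_1,Y_4)$, $G_1$ or $(W_1,V_2)$, respectively. At the levels of the last row it is negligible. At the levels of row $c_1$ or $c_2$ it is also determined by $G_2$.
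\end{lem}
\begin{IEEEproof}
At level $\lambda$, $Y_3$ is determined by the top $n_{13}-\lambda$ levels of $X_1$ and the top $n_{23}-\lambda$ levels of $X_2$. The pair $(W_2,V_1)$ gives $X_2$, and the top $n_{12}$ levels of $X_1$ in mode B. Adding $Y_4$ gives the top $n_{14}$ levels of $X_1$ in every slot. The variable $G_1$ gives the top $n_{14}-\tilde\ell_1$ levels of $X_1$ and the top $n_{24}-\tilde\ell_1$ levels of $X_2$. The pair $(W_1,V_2)$ gives $X_1$, and the top $n_{21}$ levels of $X_2$ in mode C. Since a listening source sends zero, these are the rows of the table. Finally, $G_2$ determines $Y_3$ at level $\tilde\ell_2$, which is at most $n_{13}\wedge n_{23}$ in mode A and zero elsewhere.
\end{IEEEproof}

\subsection{The Outer Bound}
We call \eqref{eq:dest} for $\cS=\{a_1,c_1,v_1\}$, and its mirror image, the two \emph{exceptional} constraints.

\begin{thm}\label{thm:outer}
For every $(d_1,d_2)\in\cD$, there are a schedule and nonnegative rates with $d_i=a_i+c_i+v_i+o_i$ that satisfy all the nonexceptional constraints, and the sum of the two exceptional ones. If $n_{13}+n_{24}\ge n_{14}+n_{23}$, both exceptional constraints hold. In the cognitive case, $f_2=0$ and $\ell_2=0$.
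\end{thm}
\begin{IEEEproof}
\emph{The rates.} Define the following quantities and their mirror images:
\begin{align*}
a_1&=\cH(W_1|W_2,V_1,Y_4),&c_1&=\cH(Y_4|W_2,V_1),\\
k_1&=\cH(V_1|W_2,Y_4),&s_1&=\cH(V_1|W_2)-k_1,\\
y_1&=\cH(Y_4|W_2,G_1),&e_1&=\cH(Y_4|W_2,G_1,V_1).
\end{align*}
Then $d_1=a_1+c_1+k_1+s_1$ and $\cH(Y_4|W_2)=c_1+s_1$. Let $L_1=\E\tilde\ell_1$. Counting squares gives $y_1\le L_1$, and \eqref{eq:P3} gives $2y_1-e_1\ge L_1$. Put $p_1=2(L_1-y_1)$ and $q_1=L_1-p_1$. Then
\begin{equation}\label{eq:pq}
p_1,q_1\ge0,\qquad y_1=p_1/2+q_1,\qquad y_1-e_1\ge p_1/2.
\end{equation}
Set $v_1=k_1+p_1/2$ and $o_1=s_1-p_1/2$. The schedule keeps the modes and uses $\ell_i=(p_i/L_i)\tilde\ell_i$, with $\ell_i=0$ if $L_i=0$. Thus $\E\ell_i=p_i$ and $\E(\tilde\ell_i-\ell_i)=q_i$.

Because $(Y_4,W_2)$ determines $G_1$, the chain rule gives
\begin{align}
\cH(V_1|W_2,G_1)&=k_1+y_1-e_1,\label{eq:c1}\\
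\cH(W_1|W_2,G_1)&=y_1+k_1+a_1=a_1+v_1+q_1,\label{eq:c2}\\
\cH(G_1|W_2,V_1)&=c_1-e_1.\label{eq:c3}
\end{align}

\emph{Constraints at the sources.} By \eqref{eq:pq} and \eqref{eq:c1},
\[
v_1\le\cH(V_1|W_2,G_1)\le\cH(V_1|W_2)=v_1+o_1,
\]
so $o_1\ge0$. The sequence $V_1$ is determined by the top $n_{12}$ levels of $X_1$ in mode B, where $G_1$ determines the top $n_{14}$ levels. This proves \eqref{eq:src}. In the cognitive case $f_2=0$, so $v_2=0$ and hence $p_2=0$.

\emph{Constraints at destination 3.} Fix $\cS\ni a_1$. Let $\tilde\lambda$ be $\lambda_\cS$ computed with $\tilde\ell_1$, and let $Z=Y_3^{\tilde\lambda}$. Since $Y_3$ determines $W_1$,
\begin{equation}\label{eq:pack}
\E\tilde\lambda\ge\cH(Y_3|Z)=\cH(W_1|Z)+\cH(Y_3|Z,W_1).
\end{equation}
If $\cS$ contains the last row, then $\tilde\lambda=\lambda_\cS$ and $Z$ is negligible. The right side of \eqref{eq:pack} is then $d_1+c_2+o_2+p_2/2$, which proves \eqref{eq:dest}. Assume from now on that $\cS$ omits the last row.

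By \eqref{eq:P2}, the last term of \eqref{eq:pack} is at least $\frac12\E(\tilde\lambda\wedge\tilde\ell_2)$. If $c_2\in\cS$, then Lemma~\ref{lem:det} and the mirror images of \eqref{eq:pq} and \eqref{eq:c3} give
\[
\cH(Y_3|Z,W_1)=\cH(G_2|Z,W_1)+y_2\ge c_2-e_2+y_2\ge c_2+p_2/2.
\]
In either case,
\begin{equation}\label{eq:mid}
\cH(W_1|Z,W_2)+c_2\mathbf 1\{c_2\in\cS\}\le\E\,\varphi(\tilde\lambda,\ell_2).
\end{equation}
Lemma~\ref{lem:det} and \eqref{eq:c2} also give
\[
\cH(W_1|Z,W_2)\ge
\begin{cases}
a_1&\text{always},\\
a_1+c_1&\text{if }c_1\in\cS,\\
a_1+v_1+q_1&\text{if }v_1\in\cS,\\
a_1+c_1+v_1&\text{if }c_1,v_1\in\cS.
\end{cases}
\]
In the last case, $Z$ is determined both by $G_1$ and by $(W_2,V_1)$, so
\[
\cH(W_1|Z,W_2)=\cH(G_1|Z,W_2)+\cH(W_1|G_1,W_2)\ge(c_1-e_1)+(y_1+k_1+a_1),
\]
and \eqref{eq:pq} applies.

If $v_1\notin\cS$, then $\tilde\lambda=\lambda_\cS$ and \eqref{eq:dest} follows. Suppose $v_1\in\cS$ and $c_1\notin\cS$. Since $\varphi$ is $1$-Lipschitz in its first argument, replacing $\tilde\lambda$ by $\lambda_\cS$ in \eqref{eq:mid} costs at most $q_1$, which the third case supplies. Finally, suppose $c_1,v_1\in\cS$. If $c_2\in\cS$, the level in mode A is $n_{13}\vee n_{23}$. If $c_2\notin\cS$ and $n_{13}+n_{24}\ge n_{14}+n_{23}$, it is $n_{13}$. In both cases $\tilde\lambda=\lambda_\cS$, and \eqref{eq:dest} follows again.

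For the exceptional set and arbitrary exponents, $G_2$ determines $Z$. The last term of \eqref{eq:pack} is then at least $y_2=p_2/2+q_2$, so
\[
a_1+c_1+v_1\le\E\,\varphi(\lambda_\cS,\ell_2)+q_1-q_2.
\]
Adding the mirror image cancels $q_1-q_2$.
\end{IEEEproof}

Together with Section~\ref{sec:ach}, this proves Theorem~\ref{thm:region}.

\section{The Symmetric Case}\label{sec:sym}

We prove Theorem~\ref{thm:sym}, first for $\beta\ge1$. All constraints are linear in the rates and the schedule. Average the solution of Theorem~\ref{thm:outer} with its mirror image. The result satisfies every constraint, including the exceptional ones, and has the same sum. Thus $d_{\sf sum}$ is the maximum of $2d$, where $d=a+c+v+o$, over solutions with equal rates for both users, $f_1=f_2=f$, and exchangeable $(\ell_1,\ell_2)$. Put $p=\E\ell_1$.

\subsection{Converse}
For $x,x'\in[0,m]$,
\begin{gather*}
x\wedge D_0\ge\rho_0x,\qquad (x+D)\vee m\le(m\vee D)+\rho x,\\
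\big((x+D)\wedge x'\big)+\big((x'+D)\wedge x\big)\ge\max\{\rho(x+x'),\ (2-\rho)(x+x')-2(1-\rho)m\}.
\end{gather*}
By concavity or convexity, it suffices to check these at $x,x'\in\{0,m\}$.

Let $c^-$ be the row $c_2$ if $\alpha\le1$ and the row $c_1$ otherwise, and let $c^+$ be the other public row. The sets $\{a_1\}$, $\{a_1,c^-\}$, $\{a_1,v_1\}$, $\{a_1,v_1,c^-\}$ and the full set give
\begin{align*}
a&\le g_1:=\tau D_0-\rho_0p/2,\\
a+c&\le g_2:=\tau(m\vee D_0)-p/2,\\
a+v&\le g_3:=(\tau+f)D+p-\rho p/2,\\
a+v+c&\le g_4:=\tau(m\vee D)+fD+\rho p-p/2,\\
a+v+2c+2o&\le g_5:=\tau M+f(1+\alpha)-p/2.
\end{align*}
Also $v\le f(\beta-\alpha)^+$ and $v+o\le f\beta$. Adding these inequalities bounds $2d$ by each of
\begin{align*}
u_1&=g_3+g_5,&u_2&=g_1+g_5+f(\beta-\alpha)^+,\\
u_3&=2(g_2+f\beta),&u_4&=\tfrac23(g_1+g_4+g_5+f\beta).
\end{align*}
If $p>\tau m/2$, the second term in the maximum above lowers $g_3$ by $(1-\rho)(p-\tau m/2)$. So $2d$ is at most the value of $u_1$ at $p=\tau m/2$. The same holds for $u_2,u_3,u_4$, which are nonincreasing in $p$.

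\subsection{Rate Allocation}
Let $p\le\tau m/2$. In mode A, give $(\ell_1,\ell_2)=(m,0)$ and $(0,m)$ probability $p/m$ each, and $(0,0)$ probability $\tau-2p/m$. The $g_i$ are then the exact right sides of their constraints. Since the sets are nested, $0\le g_1\le g_2\le g_4\le g_5$ and $g_1\le g_3\le g_4$.

Let $2d=\min(u_1,u_2,u_3,u_4)$, so that $g_1\le d\le g_5$. Set
\[
a=g_1,\quad v=(2d-g_5-g_1)^+,\quad c=(d-g_1-f\beta)^+,\quad o=d-a-v-c.
\]
The bounds $u_1$ and $u_2$ give $a+v\le g_3$ and $v\le f(\beta-\alpha)^+$. Also $o=\min(d-a-v,\,f\beta-v)\ge0$, and the choice of $v$ gives the constraint $g_5$. If $c=0$, all the other constraints follow.

If $c>0$, then $v+o=f\beta$. The bound $u_3$ gives $a+c\le g_2$. The constraint $a+v+c\le g_4$ follows from this if $v=0$, and from $u_4$ if $v>0$. Moreover $o\ge f(\alpha\wedge\beta)\ge fm$, so the constraint $g_5$ yields
\[
a+v+2c\le\tau M+fD-p/2,\qquad a+2c\le\tau M+f(\alpha-\beta)^+-p/2.
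\]
These cover the remaining sets, which contain $c^+$. This proves the formula for $\beta\ge1$.

At $\beta=1$ we have $u_2\le M+D_0$ and $u_3\le2(m\vee D_0)$. These bounds also hold for $\beta<1$, because a source can degrade what it hears. Their minimum is attained with $f=p=0$, where $u_1\ge u_2$ and $u_4\ge\frac23u_2+\frac13u_3$. This choice does not use the cooperation links.

\section{The Cognitive Case}\label{sec:cog}

We prove Theorem~\ref{thm:cog}. Take a point of $\cD$ with $d_1\le n_{13}$, and the solution of Theorem~\ref{thm:outer}. Since $v_2=0$, the exceptional constraint at destination 4 follows from the constraint for $\{a_2,c_2\}$.

Move rate from $c_1$ to $o_1$ until $c_1=0$ or $v_1+o_1=f_1n_{12}$. Every constraint already satisfied is preserved, because a set containing the last row has the same right side as the full set. If $c_1=0$, the exceptional constraint at destination 3 follows from the one for $\{a_1,v_1\}$. Otherwise \eqref{eq:src} gives $o_1\ge f_1(n_{12}\wedge n_{14})$. As $\tau+f_1=1$,
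\[
a_1+c_1+v_1=d_1-o_1\le\tau n_{13}+f_1\big(n_{13}-(n_{12}\wedge n_{14})\big)\le\E\,\lambda_{\{a_1,c_1,v_1\}}.
\]
Since $\ell_2=0$, this is the exceptional constraint. The point therefore lies in $\cD^*$.

\appendices

\section{A Single-Letter Inequality}\label{app:single}

A $\delta$-tube is the $\delta$-neighborhood of a unit segment in $\mathbb R^3$. Two tubes are essentially distinct if they share at most half their volume. We use the following result, where $|\cdot|$ is volume.

\begin{thm}[Wang and Zahl {\cite[Corollary 1.10]{WZ}}]\label{thm:WZ}
For every $\epsilon>0$ there is $r\ge1$ such that the following holds for all small $\delta$. Let $\mathbb T$ be a set of essentially distinct $\delta$-tubes in the unit ball. Suppose that every convex set $W$ contains at most $\Gamma|W|/|T|$ of them, where $|T|$ is the volume of one tube. If measurable sets $E_T\subseteq T$ satisfy $\sum_T|E_T|\ge\zeta\sum_T|T|$, then
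\[
\Big|\bigcup_{T\in\mathbb T}E_T\Big|\ge\delta^\epsilon\zeta^r\,\Gamma^{-1}\sum_{T\in\mathbb T}|T|.
\]
\end{thm}

A \emph{plank} with integer widths $0\le w\le b$ is a translate of
\[
\{x\in\CC^2:\ |x|\le2^b,\ |x_1-e^{\ii\psi}\bar x_2|\le2^w\}
\]
for some $\psi$. It meets $O(1)$ dyadic cubes of side $2^b$. Its image under $\pi_\theta$ lies in a rectangle with sides $O(2^w)$ and $O(2^b)$, since $e^{\ii\psi}\bar x_2+e^{\ii\theta}x_2\in e^{\ii(\psi+\theta)/2}\mathbb R$. If $x_2$ is fixed, the image lies in a disc of radius $2^w$.

\begin{lem}\label{lem:plank}
For every $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $X$ lie in a dyadic cube of side $2^J$ in $\CC^2$, and let $\Theta$ be a phase that may depend on $X$. Put $Y=[\pi_\Theta X]_0$ and $\gamma=\E\,D(P_{\Theta|X}\|\mathrm{uniform})$. There is a plank $K\ni X$, which is a function of $X$, whose widths satisfy
\begin{equation}\label{eq:plank}
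H(Y|\Theta)\ge H(K)+\E(w+b)-\cE,\qquad \cE=\epsilon J+C_\epsilon(\gamma+1).
\end{equation}
Consequently, for every integer $k\ge0$,
\begin{align}
H(K|Y,\Theta)&\le\cE+O(1),\label{eq:A1}\\
H(Y|[Y]_k,\Theta)&\ge\E(k\wedge b)-\cE-O(1),\label{eq:A2}\\
2H(Y|\Theta)-H(Y|X^{(2)},\Theta)&\ge2\,\E b-2\cE-O(1).\label{eq:A3}
\end{align}
\end{lem}
\begin{IEEEproof}
The last three inequalities follow from \eqref{eq:plank} and, respectively, the counting bounds
\begin{align*}
H(K,Y|\Theta)&\le H(K)+\E(w+b)+O(1),\\
H([Y]_k|\Theta)&\le H(K)+\E\big[(w-k)^++(b-k)^+\big]+O(1),\\
H(Y|X^{(2)},\Theta)&\le H(K)+2\,\E w+O(1).
\end{align*}
To prove \eqref{eq:plank}, we may take $J$ large and $\gamma$ finite. Round $X$ to $\mathbb Z[\ii]^2$ and translate it. This changes $H(Y|\Theta)$ and the widths by $O(1)$, and does not increase $\gamma$. So we may assume that $X$ is a lattice point with $|X|\le2^{J+1}$. Let $\mu$ be its law. We use only planks with $b\le J+C_0$, for a large absolute constant $C_0$.

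\emph{Step 1: a greedy decomposition.} This step is modeled on the factoring of convex sets in \cite{WZ}. Choose planks one after another, each maximizing $2^{-(w+b)}$ times the mass of its points not yet covered. Let $K(x)$ be the first plank containing $x$, and $\sigma(x)$ the corresponding maximum. The maxima are nonincreasing. Hence
\begin{equation}\label{eq:greedy}
\E\log\frac1{\sigma(X)}=H(K)+\E(w+b),\qquad \mu\big(K'\cap\{\sigma\le s\}\big)\le s\,2^{w'+b'}
\end{equation}
for every $s>0$ and every plank $K'$ with widths $w',b'$.

Split the support into classes on which $\sigma(x)\in(\sigma_0/2,\sigma_0]$ and $\mu(x)\in(\nu/2,\nu]$, with $\sigma_0,\nu$ powers of two. The nonnegative integers $\log(1/\sigma_0)$ and $\log(1/\nu)$ have mean $O(J)$, so the class has entropy $O(\log J)$. Fix a class $F$. By \eqref{eq:greedy}, a plank contains at most $2(\sigma_0/\nu)2^{w+b}$ points of $F$.

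\emph{Step 2: from inputs to tubes.} Put $z=x_1+x_2$, $z'=\ii(x_2-x_1)$ and $s=\tan(\theta/2)$. Then
\begin{equation}\label{eq:line}
\frac{e^{-\ii\theta/2}}{\cos(\theta/2)}\,\pi_\theta x=z+sz'.
\end{equation}
Let $\delta'=2^{-J-10}$ and $\delta=\delta'/100$. For $x\in F$, take the unit segment of the line $\{(\delta'(z+sz'),s)\}\subset\CC\times\mathbb R$ centered at height zero, and let $T_x$ be the $\delta$-tube around it. These tubes lie in the unit ball and cover all heights $|s|\le\tan(\pi/8)$. Since $z$ and $z'$ are Gaussian integers, two of them meet only over an interval of heights of length at most $2/25$. So they are essentially distinct.

Let $W$ be the convex hull of some of these tubes, one of which is $T_{x^0}$. Apply the volume-preserving affine shear that moves the line of $x^0$ to the vertical axis. The parameters $z,z'$ of a tube $T_x\subseteq W$ are now those of $x-x^0$. Let $W_0$ be the slice of $W$ at height zero. It contains a disc of radius $\delta$ about zero, and the point $\delta'z$. It also contains $\delta'(z+z'/4)/2$, by taking the midpoint of $(\delta'(z+z'/4),\frac14)$ and $(0,-\frac14)$. The cones over $W_0$ with vertices $(0,\pm\frac14)$ show that $|W|\ge\mathrm{area}(W_0)/6$.

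The planar convex set $W_0$ lies in a rectangle of at most twice its area, with one side parallel and equal to a diameter. Call its sides $l\ge l'$, so that $2\delta\le l'\le l=O(1)$, and let $e^{\ii\psi/2}$ be the long direction. Then $z$ and $z'$ have size $O(l/\delta)$ and lie within $O(l'/\delta)$ of $e^{\ii\psi/2}\mathbb R$. Now $x_1=(z+\ii z')/2$ and $x_2=(z-\ii z')/2$, so $x_1-e^{\ii\psi}\bar x_2$ vanishes when $z,z'\in e^{\ii\psi/2}\mathbb R$. It follows that all the points $x$ with $T_x\subseteq W$ lie in one plank with $2^{w+b}=O(|W|/\delta^2)$. By Step 1, Theorem~\ref{thm:WZ} applies with $\Gamma=O(\sigma_0/\nu)$.

\emph{Step 3: the output is spread out.} Let $Q$ be the law of $(Y,\Theta)$ when $X$ is uniform on $F$ and $\Theta$ is uniform and independent of $X$. For a measurable set $E$ of pairs $(y,\theta)$, let $\|E\|$ be the average over $\theta$ of the number of $y$ with $(y,\theta)\in E$. We claim that
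\begin{equation}\label{eq:spread}
\|E\|\ge A_F\,Q(E)^r,\qquad A_F=c_\epsilon2^{-\epsilon J}\mu(F)/\sigma_0.
\end{equation}
One of the four arcs of length $\pi/2$ centered at multiples of $\pi/2$ carries a quarter of $Q(E)$. Multiplying $x_2$ by a power of $\ii$ preserves the lattice and the family of planks, so we may assume that this arc is $|\theta|\le\pi/4$. In $T_x$, keep the points at heights $\tan(\theta/2)$ with $\theta$ in this arc and $([\pi_\theta x]_0,\theta)\in E$. These sets have density $\zeta$ at least a constant times $Q(E)$. By \eqref{eq:line}, their union has volume $O(\delta^2\|E\|)$. Theorem~\ref{thm:WZ} and $\nu\,\#F\ge\mu(F)$ give \eqref{eq:spread}.

\emph{Step 4: change of measure.} Let $q(y|\theta)$ be the conditional probability under $Q$. The set $E=\{A_Fq\ge s\}$ has $\|E\|\le A_F/s$, so $Q(E)\le s^{-1/r}$. Hence $\E_Q(A_Fq)^{1/(2r)}\le2$.

Let $\Delta$ be the divergence from $Q$ of the true law of $(Y,\Theta)$ given $X\in F$. The law of $X$ on $F$ is at most twice the uniform law. So $\Delta\le\gamma_F+1$, where $\gamma_F$ is the value of $\gamma$ given $X\in F$. The variational formula for divergence gives $\E[\log(A_Fq)\mid X\in F]\le2r(\Delta+1)$. Therefore
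\[
H(Y|\Theta,X\in F)\ge\E\big[\log(1/q)\mid X\in F\big]-\Delta\ge\log A_F-(2r+1)(\gamma_F+2).
\]
Average over the classes. By \eqref{eq:greedy}, the mean of $\log A_F$ is at least $H(K)+\E(w+b)-\epsilon J-O_\epsilon(\log J)$. Renaming $\epsilon$ gives \eqref{eq:plank}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

Implied constants below are absolute, and $J$ is large in terms of $\eta$. Among the profiles $\ell\le\ell^0$, choose one within $1$ of the infimum of
\[
\Phi(\ell)=H(\bX^\ell|Y,U,\Theta)+\eta|\ell|.
\]
Comparison with $\ell^0$ gives \eqref{eq:P1}. We will show that the planks of Lemma~\ref{lem:plank} cannot be much shorter than $\ell$, since otherwise they would reduce $\Phi$.

\emph{Step 1: removing a few slots.} Fix a profile $\lambda$ and let $\Sigma=(\ell,\lambda)$. Then $H(\Sigma)\le N\Lambda$, where $\Lambda=2\log(J+1)$. Starting from $S=\{1,\dots,N\}$, delete an index $t$ whenever
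\[
I(\Theta_t;\Sigma|T,\Theta_{S\setminus t})>\Lambda/\eta.
\]
Each deletion lowers $I(\Theta_S;\Sigma|T)$ by more than $\Lambda/\eta$. So the process stops with $|S^c|\le\eta N$. We will use
\begin{equation}\label{eq:drop}
I(\Theta_{S^c};T,\Sigma,\Theta_S)\le N\Lambda,\qquad H(Y_{S^c}|G,\Theta)=O(\eta NJ).
\end{equation}

\emph{Step 2: the planks are long.} For $t\in S$, put
\[
F_t=\big(U,G,\lambda,\Theta_{S\setminus t},(Y_s)_{s\in S,\,s<t}\big),\qquad
F_t^+=\big(F_t,([Y_s]_{\lambda_s})_{s\in S,\,s>t}\big).
\]
This step applies to either family, and we write it for $F_t$. The pair $(\bX_t,F_t)$ is a function of $(T,\Sigma,\Theta_{S\setminus t})$, so $I(\Theta_t;\bX_t,F_t)\le\Lambda/\eta$. Given $F_t$, the point $\bX_t$ lies in a known cube of side $2^J$.

Apply Lemma~\ref{lem:plank}, with $\epsilon=\eta^2$, to the conditional law of $(\bX_t,\Theta_t)$ given $F_t$. The greedy construction makes finitely many comparisons, so it can be carried out measurably in $F_t$. We obtain planks $K_t$ with long widths $b_t$. Since $\Theta_t$ is uniform, the mean of $\gamma$ is $I(\Theta_t;\bX_t,F_t)$. The mean of $\cE$ is therefore $O(\eta^2J)$.

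Let $\ell'_t=\ell_t\wedge b_t$ on $S$, and $\ell'_t=\ell_t$ elsewhere. Each $F_t$ is a function of $(Y,U,\Theta,G,\lambda)$. The pair $(G,K_t)$ fixes $\ell'_t$ and leaves $O(1)$ possibilities for $[\bX_t]_{\ell'_t}$. By \eqref{eq:A1},
\[
H(\bX^{\ell'}|Y,U,\Theta)\le H(G|Y,U,\Theta)+N\Lambda+O(\eta^2NJ).
\]
Since $\Phi(\ell')\ge\Phi(\ell)-1$, we conclude that
\begin{equation}\label{eq:long}
\E\sum_{t\in S}(\ell_t-b_t)^+=|\ell|-|\ell'|=O(\eta NJ).
\end{equation}

\emph{Step 3: proof of \eqref{eq:P2}.} Use the family $F_t^+$. The chain rule, \eqref{eq:A2} and \eqref{eq:long} give
\begin{align*}
H\big(Y_S\,\big|\,([Y_t]_{\lambda_t})_{t\in S},\lambda,G,U,\Theta_S\big)
&=\sum_{t\in S}H\big(Y_t\,\big|\,[Y_t]_{\lambda_t},F_t^+,\Theta_t\big)\\
&\ge\E\sum_{t\in S}(\lambda_t\wedge b_t)-O(\eta^2NJ)\\
&\ge|\lambda\wedge\ell|-O(\eta NJ).
\end{align*}
All the variables on the left are functions of $(T,\Sigma,\Theta_S)$. By \eqref{eq:drop}, conditioning further on $\Theta_{S^c}$ and then on $Y_{S^c}$ lowers the left side by $O(\eta NJ)$. The result is at most $H(Y|Y^\lambda,G,U,\Theta)$.

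\emph{Step 4: proof of \eqref{eq:P3}.} Take $\lambda=\ell$ and use the family $F_t$. By the chain rule and \eqref{eq:drop},
\begin{align*}
H(Y|G,U,\Theta)&\ge\sum_{t\in S}H(Y_t|F_t,\Theta_t)-N\Lambda,\\
H(Y|\bX^{(2)},G,U,\Theta)&\le\sum_{t\in S}H(Y_t|\bX_t^{(2)},F_t,\Theta_t)+O(\eta NJ).
\end{align*}
Subtract the second inequality from twice the first. By \eqref{eq:A3}, the left side of \eqref{eq:P3} is at least $2\,\E\sum_{t\in S}b_t-O(\eta NJ)$. By \eqref{eq:long} and $|S^c|\le\eta N$, this is at least $2|\ell|-O(\eta NJ)$. \hfill$\blacksquare$

\end{document}
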